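\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde\Delta}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Loss of the Filtering Density under Finite-Fuel Control]{Loss of the Filtering Density under Finite-Fuel Control: Sharp Thresholds for Autonomous Uniformly Elliptic Noise}
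\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a partially observed diffusion that is shifted by an observation-adapted control of finite fuel. The drift and the observation function are bounded. The diffusion coefficient is bounded, uniformly continuous, uniformly elliptic and independent of time. For Lipschitz signal coefficients and non-accumulating jumps, Calvia and Ferrari proved that the filter keeps a square-integrable density. We determine how far the Lipschitz condition can be lowered in our class. Given a concave modulus $\omega$, the filter has a square-integrable density at positive times, for all diffusion coefficients of modulus $O(\omega)$ and all finite-fuel controls, if and only if $\int_r^1\omega(s)^2s^{-1}\dd s=o(\log\log(1/r))$. For a suitable coefficient of modulus $O((\log 1/r)^{-1/2})$, a deterministic monotone control with arbitrarily little fuel gives the filter a singular part. The set of times at which a singular part is present always has Hausdorff dimension at most $1/2$, and an example with a slightly larger modulus attains this bound.
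\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Stochastic filtering; finite-fuel control; filtering density; singular measures; modulus of continuity; exceptional times.

\smallskip
\noindent\textbf{AMS 2020:} 93E11, 60G35, 60G30, 60J60, 35K10.

\section{Introduction}

This paper asks when a decision maker with a limited supply of fuel can destroy the density of a nonlinear filter. On a finite horizon $[0,T]$, an unobserved signal $X$ in $\R^m$ and an observation $Y$ in $\R^d$ evolve according to
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
\dd X_t&=b(t,X_t)\,\dd t+\sigma(X_t)\,\dd W_t+\dd\nu_t, &&X_{0^-}\sim\xi,\\
\dd Y_t&=h(t,X_t)\,\dd t+\dd B_t, &&Y_0=0.
\end{aligned}\right.
\end{equation}
Here $W$ and $B$ are independent Brownian motions. The control $\nu$ is adapted to the observation, and its total variation, called the \emph{fuel}, is at most a constant $K$. The filter $\pi_t$ is the conditional law of $X_t$ given the observation, and $\rho_t$ is its unnormalized version.

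Calvia and Ferrari \cite{CF} derived the filtering equations for such systems. They also proved that $\rho_t$ has a density in $L^2(\R^m)$ \cite[Theorems 4.6 and 4.7]{CF}. For this they assume that the coefficients are bounded, that $b$ and $\sigma$ are Lipschitz in space, that $\xi$ has three moments and a square-integrable density, and that the jump times of $\nu$ do not accumulate. The density matters because it allows the separated control problem to be posed in a Hilbert space, as in Bensoussan \cite{Ben}. For uncontrolled jump diffusions with Lipschitz coefficients, $L^q$ densities were obtained by Davie, Germ and Gy\"ongy \cite{DGG}. A recent uniqueness theory that dispenses with densities is due to Xiong, Xu and Yang \cite{XXY}.

If the noise may degenerate, the H\"older coefficient $\min\{1,|x|^{1/2}\}$ already creates an atom. If $\sigma$ is uniformly elliptic and independent of time, the Lipschitz condition looks superfluous. Indeed, without control, uniform continuity of $\sigma$ gives transition densities in every $L^q$, $q<\infty$ (Stroock and Varadhan \cite[Section 9.2]{SV}), and a control only translates the state. We show that the condition cannot be dropped, and we find exactly what can replace it.

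The closest earlier results concern general coefficients $\sigma(t,x)$. On the positive side, densities were obtained under H\"older continuity by Fournier and Printems \cite{FP} and under a logarithmic modulus by Bally and Caramellino \cite{BC}. Dong, Escauriaza and Kim \cite{DEK} proved Gaussian bounds under a Dini condition on the mean oscillation. On the negative side, Fabes and Kenig \cite{FK} and Safonov \cite{Saf} constructed continuous uniformly elliptic coefficients whose transition law is singular at a given time; related examples are due to Kaufman and Wu \cite{KW} and Kr\"oger \cite{Kro}. In those constructions the spatial profile of the coefficient can be chosen afresh at each instant. In \eqref{eq:model} there is a single profile, which can only be translated along a path of finite length. To our knowledge, it has not been shown before that this is enough to produce a singular part.

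\subsection{Methodology and main results}

In all our theorems $b$ and $h$ are bounded and measurable, $\xi$ is arbitrary, and $\sigma$ is bounded, uniformly continuous, uniformly elliptic and independent of time. For a concave modulus of continuity $\omega$, the decisive condition is
\begin{equation}\label{eq:LL}
\int_r^1\frac{\omega(s)^2}{s}\,\dd s=o\Bigl(\log\log\frac1r\Bigr)\qquad\text{as }r\downarrow0.
\end{equation}

Our first result is that \eqref{eq:LL} is necessary and sufficient. If it holds and $\sigma$ has modulus $O(\omega)$, then for every finite-fuel control the filter has a density in every $L^q$, $q<\infty$, at all positive times (Theorem~\ref{th:pos}). If it fails, then for each $q>1$ there are a coefficient of modulus $O(\omega)$ and a deterministic monotone control, with arbitrarily little fuel, for which $\rho_T$ has no density in $L^q$ (Theorem~\ref{th:Lq}). The control can be absolutely continuous. With $b=0$ and Gaussian $\xi$, the example then meets every hypothesis of \cite[Theorem 4.6]{CF} except the Lipschitz continuity of $\sigma$.

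Boundedness of the integral in \eqref{eq:LL} is the square-Dini condition, familiar from Riesz products \cite[Chapter V]{Zyg} and from elliptic measure \cite{FJK}. It is not the dividing line here. For instance, the modulus $(\log\frac1r\cdot\log\log\frac1r)^{-1/2}$ is not square-Dini but satisfies \eqref{eq:LL}, whereas $(\log\frac1r)^{-1/2}$ does not. The extra room comes from the bound on the control (Remark~\ref{rem:fuel}).

Our second result concerns absolute continuity itself. At the modulus $(\log\frac1r)^{-1/2}$ the filter can acquire a singular part. With one more factor $\log\log\frac1r$ in the modulus, this can happen on a set of times of Hausdorff dimension $1/2$ (Theorem~\ref{th:sing}). No finite-fuel control produces a larger dimension, whatever the modulus (Theorem~\ref{th:dim}).

The examples borrow two ideas. As in the time-dependent counterexamples, the signal meets finer and finer oscillations of the coefficient as the critical time approaches. As in the theory of Riesz products, the resulting concentration is detected by a lacunary sum. The new difficulty is to store all these oscillations in one bounded function on a bounded interval. We place them on disjoint sets and let the control carry the signal from one set to the next. The first $k$ oscillations, of amplitudes $\eps_j$, confine a portion of the mass to a set of relative measure $\exp(-c\sum_{j\le k}\eps_j^2)$. Storing them costs a power of $k$. The gain beats the cost when $\sum_{j\le k}\eps_j^2$ is a large multiple of $\log k$, and this is the origin of \eqref{eq:LL}. To obtain a singular part, we store each new oscillation in the space vacated by the earlier ones.

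Section~\ref{sec:model} sets up the model. Section~\ref{sec:pos} proves that \eqref{eq:LL} is sufficient, Section~\ref{sec:neg} contains the examples, and Section~\ref{sec:dim} bounds the set of singular times. Three auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection{Notation}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A modulus given by a formula for small $r$ is continued as a constant. We write $C^\omega$ for the bounded functions $g$ such that $|g(x)-g(x')|\le C\omega(|x-x'|)$ for some $C$. The norm of $L^q(\R^m)$ is $\|\cdot\|_q$, the total variation norm of a measure is $\|\cdot\|_{TV}$, and $|f|_t$ is the variation of a path $f$ up to time $t$. Repeated coordinate indices are summed. The positive constants $c$ and $C$ may change from line to line.

\section{Model formulation}\label{sec:model}

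Let $Y$ be a $d$-dimensional Brownian motion with completed natural filtration $(\cY_t)$. The following hypotheses hold throughout.

\begin{assumption}\label{hyp}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item The function $\sigma\colon\R^m\to\R^{m\times m}$ is bounded and uniformly continuous, and $a\coloneqq\frac12\sigma\sigma^*\ge a_*I$ for some $a_*>0$.
\item The functions $b$ and $h$ are bounded and measurable, and $\xi$ is a probability measure on $\R^m$.
\item The process $\nu$ is c\`adl\`ag and $(\cY_t)$-adapted, with $\nu_{0^-}=0$ and $|\nu|_T\le K$.
\end{enumerate}
\end{assumption}

As $\sigma$ need not be Lipschitz, we construct the signal in the weak sense. For a deterministic measurable path $f$, consider the equation in the moving frame,
\begin{equation}\label{eq:Z}
\dd Z_t=\sigma(Z_t+f_t)\,\dd\overline W_t,\qquad Z_0\sim\xi .
\end{equation}
It has a unique weak solution \cite[Theorem 7.2.1]{SV}. We denote its law by $\Q^f$ and the law of $Z_t$ by $\mu^f_t$. We shall use two further standard facts.
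\begin{enumerate}[label=(F\arabic*)]
\item The law $\Q^f$ depends weakly continuously on $(a,f,\xi)$, for uniform convergence of $a$, convergence in measure of $f$, and weak convergence of $\xi$ \cite[Theorem 11.1.4]{SV}.
\item For $t>0$, the measure $\mu^f_t$ charges every non-empty open set \cite[Section 3]{SV72}.
\end{enumerate}

Under the reference probability $\PP$, let $Z$ have conditional law $\Q^\nu$ given $Y$, and put $X\coloneqq Z+\nu$. The conditional law of $Z$ up to time $t$ depends only on $Y$ up to time $t$. Hence $\overline W\coloneqq\int\sigma^{-1}(X)\,\dd Z$ and $Y$ are independent Brownian motions in the joint filtration. Let $\eta$ be the stochastic exponential of
\[
\int_0^t\sigma^{-1}(X_s)b(s,X_s)\cdot\dd\overline W_s+\int_0^th(s,X_s)\cdot\dd Y_s .
\]
The integrands are bounded, so $\sup_t\eta_t$ and $\sup_t\eta_t^{-1}$ have all moments, with bounds independent of $\xi$ and $\nu$. By Girsanov's theorem, $(X,Y)$ solves \eqref{eq:model} under $\eta_T\,\dd\PP$. The filters are given by the Kallianpur--Striebel formula \cite[Chapter 3]{BaCr}:
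\[
\rho_t(\varphi)\coloneqq\E[\eta_t\varphi(X_t)\mid\cY_T],\qquad\pi_t\coloneqq\rho_t/\rho_t(1).
\]
We use one regular conditional probability for all $t$, which yields their c\`adl\`ag versions.

\begin{remark}
For Lipschitz $b$ and $\sigma$ these are the processes of \cite{CF}. The deterministic invertible coefficient of the observation noise in \cite{CF} has been absorbed into $h$.
\end{remark}

The next lemma reduces our questions to equation \eqref{eq:Z}.

\begin{lemma}\label{lem:transfer}
Almost surely, for all $t$, the measures $\rho_t$ and $\pi_t$ are equivalent to the translate of $\mu_t^\nu$ by $\nu_t$. If $\rho_t$ and $\mu^\nu_t$ have densities $p_t$ and $g_t$, then for $q\ge1$
\[
\int p_t^q\le\Xi_q\Bigl(\int g_t^{2q-1}\Bigr)^{1/2},\qquad
\int g_t^q\le\Xi_q\Bigl(\int p_t^{2q-1}\Bigr)^{1/2},
\]
where $\Xi_q^2\coloneqq\E[\sup_t(\eta_t^{2q}+\eta_t^{1-2q})\mid\cY_T]$ is integrable.
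\end{lemma}

\begin{proof}
Equivalence holds because $\eta>0$. Work conditionally on $Y$, and let $e(z)$ be the mean of $\eta_t$ given $Z_t=z$. Then $p_t(\cdot+\nu_t)=g_te$. Write
\[
(g_te)^q=g_t^{q-1/2}\cdot g_t^{1/2}e^q,\qquad g_t^q=(g_te)^{q-1/2}\cdot g_t^{1/2}e^{1/2-q},
\]
and apply the inequalities of Cauchy--Schwarz and Jensen.
\end{proof}

\section{Existence of the density}\label{sec:pos}

In this section $\sigma\in C^\omega$, so that $a\in C^\omega$. Our aim is to show that \eqref{eq:LL} implies
\begin{equation}\label{eq:goal}
\|\mu_t^f\|_q\le Ct^{-m-1},\qquad 0<t\le T,
\end{equation}
for every even integer $q$, every $\xi$, and every measurable path with $\sup_t|f_t|\le K$. Constants may depend on $m,q,T,K,\omega,a_*$, on $\|a\|_\infty$ and on the $C^\omega$-constant of $a$.

By convexity and translation it is enough to treat $\xi=\delta_0$. Mollification preserves the bounds on $a$ and $f$, and the $L^q$ norm is weakly lower semicontinuous. By (F1) we may therefore assume that $a$ and $f$ are smooth with bounded derivatives, and that $\xi$ has a smooth density supported in the unit ball. Then $\mu^f_t$ has a smooth, rapidly decreasing density $g(t,\cdot)$. With $\alpha(t,z)\coloneqq a(z+f_t)$, the function $v\coloneqq t^{m+1}g\ge0$ solves
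\begin{equation}\label{eq:v}
\partial_tv=\partial_i\partial_l(\alpha^{il}v)+(m+1)t^mg,\qquad v(0)=0.
\end{equation}

We use the Littlewood--Paley decomposition \cite[Chapter 2]{BCD}. Let $S_k$ be the Fourier multiplier with symbol $\chi(2^{-k}\zeta)$, where $\chi$ is smooth, radial, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Set
\[
\Delta_k\coloneqq S_k-S_{k-1},\qquad\tD_k\coloneqq S_{k+2}-S_{k-3},\qquad\omega_k\coloneqq\omega(2^{-k}).
\]
Concavity of $\omega$ gives $\omega_k\le2\omega_{k+1}$, hence $2^{-k}\le C\omega_k$, and also
\begin{equation}\label{eq:Sa}
\|a-S_ka\|_\infty+2^{-k}\|\nabla S_ka\|_\infty\le C\omega_k .
\end{equation}
The following estimate for a single frequency is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:freq}
For each even $q$ there are $c,C,k_0$ such that, for $j\ge k\ge k_0$ and $t\le T$,
\[
\|\Delta_jv(t)\|_q\le C\int_0^t4^je^{-c4^j(t-s)}H_{j,k}(s)\,\dd s,
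\]
where $H_{j,k}\coloneqq\|\Delta_j((\alpha-S_{k-3}\alpha)v)\|_q+\omega_k\|\tD_jv\|_q+4^{-j}$.
\end{lemma}

\begin{theorem}\label{th:pos}
Let Assumption~\ref{hyp} hold, with $\sigma\in C^\omega$ for a modulus satisfying \eqref{eq:LL}. Then, almost surely, $\rho_t$ has a density $p_t\in\bigcap_{1\le q<\infty}L^q(\R^m)$ for every $t\in(0,T]$. For fixed $t>0$ and $q$, the quantity $\E\|p_t\|_q^q$ is bounded uniformly over all initial laws and all controls with fuel at most $K$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer} and interpolation with $L^1$, it suffices to prove \eqref{eq:goal}. We write $k^{o(1)}$ for a quantity bounded by $C_\gamma k^\gamma$ for every $\gamma>0$. Condition \eqref{eq:LL} gives
\begin{equation}\label{eq:LL2}
k\omega_k^2\le\sum_{j=1}^k\omega_j^2=o(\log k).
\end{equation}

\smallskip\noindent\textbf{Step 1. (Slow growth in every $L^q$)}
Let $N_k\coloneqq1+\sup_t\|S_kv(t)\|_q$. For a Schwartz function $\psi$ put $\psi_k\coloneqq2^{km}\psi(2^k\cdot)$. We claim that
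\begin{equation}\label{eq:positivity}
\bigl\||\psi_k|*v\bigr\|_q\le C_\psi N_{k-1}.
\end{equation}
Take a Schwartz function $\Phi\ge0$ with $\Phi(0)>0$ and spectrum in $\{|\zeta|\le\frac12\}$. Then $|\psi|$ is dominated by a sum of translates of $\Phi$ with summable coefficients. Since $v\ge0$ and $\Phi_k*v=\Phi_k*S_{k-1}v$, the claim follows.

By \eqref{eq:Sa} and \eqref{eq:positivity}, $H_{k,k}\le C\omega_kN_{k-1}$. Lemma~\ref{lem:freq} thus gives $\sup_t\|\Delta_kv\|_q\le C\omega_kN_{k-1}$ for $k\ge k_0$. The lower frequencies are controlled by $\|v\|_1\le C$. For $2\le q<\infty$, the Littlewood--Paley inequality implies $\|\sum_j\Delta_jv\|_q^2\le C\sum_j\|\Delta_jv\|_q^2$ over any finite range of $j$. Hence $N_k^2\le C+C\sum_{j=k_0}^k\omega_j^2N_{j-1}^2$. By Gronwall's lemma and \eqref{eq:LL2},
\begin{equation}\label{eq:slow}
\sup_t\|S_kv(t)\|_q\le k^{o(1)}\qquad\text{for every even }q.
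\end{equation}

\smallskip\noindent\textbf{Step 2. (High frequencies are small on time average)}
Fix $t$, take $q=2$ in Lemma~\ref{lem:freq}, and with its constant $c$ define
\[
[w]_k^2\coloneqq\int_0^t4^ke^{-c4^k(t-s)/2}\|w(s)\|_2^2\,\dd s .
\]
For $j\ge k$ and $s'\le t$ we have
\[
\int_{s'}^t4^je^{-c4^j(s-s')}e^{-c4^k(t-s)/2}\,\dd s\le\frac2c\,e^{-c4^k(t-s')/2}.
\]
The lemma, the Cauchy--Schwarz inequality and Fubini's theorem therefore give
\[
[\Delta_jv]_k^2\le C\int_0^t4^ke^{-c4^k(t-s)/2}H_{j,k}(s)^2\,\dd s .
\]
By Plancherel's theorem, $\sum_{j\ge k}H_{j,k}^2\le C\omega_k^2(\|v\|_2^2+1)$. Summing over $j\ge k$, we obtain
\[
[v-S_{k-1}v]_k\le C\omega_k\bigl([v-S_{k-1}v]_k+[S_{k-1}v]_k+1\bigr).
\]
For large $k$ the first term on the right is absorbed, and the second is bounded by \eqref{eq:slow}. Since $[w]_k\le8[w]_{k-3}$, it follows that
\begin{equation}\label{eq:high}
[v-S_{k-4}v]_k\le\omega_k\,k^{o(1)}\qquad\text{for large }k.
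\end{equation}

\smallskip\noindent\textbf{Step 3. (The coefficient cannot oscillate at all scales)}
Split $v=S_{k-4}v+(v-S_{k-4}v)$ in $H_{k,k}$. Comparing spectra, we see that $\tD_kS_{k-4}v=0$ and
\[
\Delta_k\bigl((\alpha-S_{k-3}\alpha)S_{k-4}v\bigr)=\Delta_k\bigl(\tD_k\alpha\cdot S_{k-4}v\bigr).
\]
Put $a_k\coloneqq\tD_ka$. Lemma~\ref{lem:freq} and \eqref{eq:high} now give
\begin{equation}\label{eq:refined}
\|\Delta_kv(t)\|_2\le C\sup_s\|a_k(\cdot+f_s)S_{k-4}v(s)\|_2+\omega_k^2\,k^{o(1)}.
\end{equation}

Let $n$ be large and $n<k\le2n$. Let $D,D',D''$ be the balls centred at $0$ with radii $n^{1/(2m)}$, $n^{1/(2m)}+K$ and $n^{1/(2m)}+K+1$. We have $a_k=\tD_k\hat a$, where $\hat a\coloneqq a-S_{n-3}a$ is bounded by $C\omega_n$. In particular $\|a_k\|_\infty\le C\omega_n$. On $D'$, the function $\tD_k(\hat a\mathbf 1_{\R^m\setminus D''})$ is bounded by $C2^{-k}\omega_n$. Plancherel's theorem, applied to $\hat a\mathbf 1_{D''}$, then yields $\sum_k\|a_k\|_{L^2(D')}^2\le Cn^{1/2}\omega_n^2$. Consequently
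\begin{equation}\label{eq:budget}
\sum_{n<k\le2n}\|a_k\|_{L^4(D')}^2\le C\omega_n\sum_{n<k\le2n}\|a_k\|_{L^2(D')}\le Cn^{3/4}\omega_n^2 .
\end{equation}

The first moment of $Z_s$ is bounded, so $\|S_{k-4}v\|_{L^1(\R^m\setminus D)}\le Cn^{-1/(2m)}$. From $\|w\|_2^2\le\|w\|_1^{2/3}\|w\|_4^{4/3}$ and \eqref{eq:slow} we get $\|S_{k-4}v\|^2_{L^2(\R^m\setminus D)}\le n^{-1/(3m)}n^{o(1)}$. Because $D+f_s\subset D'$, H\"older's inequality gives
\[
\sup_s\|a_k(\cdot+f_s)S_{k-4}v(s)\|_2^2\le n^{o(1)}\bigl(\|a_k\|_{L^4(D')}^2+n^{-1/(3m)}\omega_n^2\bigr).
\]
Combining this with \eqref{eq:refined}, \eqref{eq:budget} and \eqref{eq:LL2}, we find
\[
\|(S_{2n}-S_n)v(t)\|_2^2\le n^{o(1)}\bigl(n^{3/4}\omega_n^2+n^{1-1/(3m)}\omega_n^2+n\omega_n^4\bigr)\le n^{-1/(4m)}n^{o(1)}.
\]

\smallskip\noindent\textbf{Step 4. (Interpolation)}
By \eqref{eq:slow}, the same function has $L^{2q}$ norm at most $n^{o(1)}$. Hence $\|(S_{2n}-S_n)v(t)\|_q\le Cn^{-\gamma}$ for some $\gamma=\gamma(m,q)>0$. Summing over $n=2^i$ shows that $\|v(t)\|_q\le C$, which is \eqref{eq:goal}.
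\end{proof}

\section{Loss of the density}\label{sec:neg}

All controls in this section are deterministic, and each example works for every initial law. It is enough to construct them for $m=1$. For $m>1$, use the coefficient $\operatorname{diag}(\sigma(x_1),1,\dots,1)$ and control the first coordinate only. Given $Z_0$, this coordinate is independent of the others. On the event that the others lie in the unit ball at time $t$, its law is thus a positive multiple of the one-dimensional $\mu^\nu_t$ for another initial law. That measure would inherit absolute continuity, or an $L^q$ density, from the $m$-dimensional law.

\subsection{A common construction}\label{sec:constr}

Let $\theta\coloneqq1/100$, and let $R=2^J\ge64$ be a large absolute constant, to be fixed in Step~1 of Proposition~\ref{prop:key}. Given a modulus $\omega$ and $\Lambda>0$, put, for $j\in\N$,
\[
r_j\coloneqq R^{-j},\qquad\lambda_j\coloneqq2\pi R^j,\qquad\ell_j\coloneqq R\lambda_j^{-2},\qquad\eps_j\coloneqq\min\{\theta,\Lambda\omega(r_j)\}.
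\]
Then $\eps_{j+1}\le\eps_j\le R\eps_{j+1}$. An example is specified by sets $A_k\subset(-1,1)$, by shifts $0=y_0\le y_1\le\cdots$ with limit $y_\infty$, and by a set $\cI\subset\N$.

\smallskip\noindent\emph{The coefficient.} The sets $O_k\coloneqq(A_k+y_k)\setminus\bigcup_{i<k}(A_i+y_i)$ are pairwise disjoint. Define $\sigma>0$ by
\begin{equation}\label{eq:sigma}
\sigma^2(x)\coloneqq1-\sum_k\eps_k\min\Bigl\{1,\frac{\operatorname{dist}(x,\R\setminus O_k)}{r_k}\Bigr\}\cos\bigl(\lambda_k(x-y_k)\bigr).
\end{equation}
At each point at most one term is non-zero, so $|\sigma^2-1|\le\theta$. Between $x$ and $x'$ the $k$-th term changes by at most $C\eps_k\min\{1,|x-x'|/r_k\}$. By concavity this is at most $C\Lambda\omega(|x-x'|)$. Thus $\sigma\in C^\omega$, and Assumption~\ref{hyp}(i) holds.

\smallskip\noindent\emph{The control.} Let
\[
E\coloneqq\Bigl\{T-\sum_{i\in\cI}3e_i4^{-i}:e_i\in\{0,1\}\Bigr\},\qquad U_k\coloneqq\{T\}\cup\bigcup_{\tau\in E}[\tau-\ell_k,\tau).
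\]
The set $E$ is compact, and $E=\{T\}$ if $\cI=\emptyset$. The sets $U_k$ decrease. In each example there will be an index $k_0$ with $U_{k_0}\subset[3T/4,T]$, $y_{k_0}=0$, and $A_k=\emptyset$ for $k<k_0$. The set $E$ splits into $2^{\#(\cI\cap[1,Jk])}$ compact pieces of diameter at most $R^{-2k}\le\ell_k$. So $U_k\setminus\{T\}$ is a union of $n_k$ separated intervals $[s,s')$, where
\begin{equation}\label{eq:nk}
n_k\le2^{\#(\cI\cap[1,Jk])}.
\end{equation}
We define
\begin{equation}\label{eq:nu}
\nu_t\coloneqq\sum_k(y_k-y_{k-1})\mathbf 1_{U_k}(t),\qquad\text{so that}\qquad|\nu|_T\le2\sum_kn_k(y_k-y_{k-1}).
\end{equation}
When the last sum is finite, $\nu$ is a c\`adl\`ag pure-jump path.

There is also an absolutely continuous version with the same bound on the fuel. Replace each jump of $\mathbf 1_{U_k}$, at a time $s<T$, by a linear ramp on $[s,s+2^{-k-2}\ell_k/n_k)$. Let $\cN$ be the union of all these intervals; in the pure-jump version let $\cN=\emptyset$. At such a time $s$ we have $E\cap(s,s+\ell_k)=\emptyset$, because otherwise $s$ would be interior to $U_k$. It follows that
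\begin{equation}\label{eq:ramps}
\int_{\cN\cap[0,\tau)}\frac{\dd t}{\tau-t}\le1\qquad\text{for all }\tau\in E.
\end{equation}
The arguments below apply to both versions. If $E=\{T\}$, both are non-decreasing.

\smallskip\noindent\emph{The test functions.} For integers $1\le u<k$, set
\[
F(z)\coloneqq\sum_{u\le j<k}\eps_j\cos(\lambda_jz),\qquad\Gamma(z)\coloneqq\sum_{u\le j<k}\eps_j^2\cos(\lambda_jz),\qquad V\coloneqq\Gamma(0).
\]
Both functions have period $r_u$. From now on $Z$ has law $\Q\coloneqq\Q^\nu$, and $(\cF_t)$ is its filtration. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lac}
The sets $\{F>V/4\}$ and $\{\Gamma>V/10\}$ occupy fractions at most $e^{-V/32}$ and $e^{-V/200}$ of a period, respectively. If $|z-z'|\le2kr_k$, then $|F(z)-F(z')|\le C\sqrt{V\log k}$, with an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:ball}
For each example and each $\xi$ there is $c>0$ such that $\Q(|Z_t|<\beta)\ge c\beta^{20}$ for all $t\in[3T/4,T]$ and $\beta\in(0,1]$.
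\end{lemma}

Fix $\tau\in E$ and let $I_j\coloneqq[\tau-\ell_j,\tau-\ell_{j+1})$. The following property of the path of $Z$ says that during $I_j$ it is in position to meet the $j$-th oscillation and avoids the coarser ones:
\begin{equation}\tag{$\mathrm P_j$}
\begin{gathered}
\text{if }t\in I_j\text{ and }|z-Z_t|\le r_j,\text{ then }z\in A_j,\\
\text{and }z+y_l\notin A_i+y_i\text{ whenever }i<j\le l\le\infty .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:key}
There is an absolute constant $L\ge2000$ with the following property. Let $k_0\le u<k$ satisfy $V\ge L\log k$, and let $\tau\in E$ and $y\in\R$. Then $F$ varies by at most $V/20$ over distances $2kr_k$. Moreover, there is an event of conditional probability at least $1-k^{-10}$ given $\cF_{\tau-\ell_u}$ on which the following holds: if $(\mathrm P_j)$ is true for all $u\le j<k$, then
\begin{equation}\label{eq:key}
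\bigl|F(z+y)-\tfrac12\Gamma(y)\bigr|\le V/10
\end{equation}
whenever $|z-Z_t|\le r_k$ for some $t\in[\tau-\ell_k,\tau]$.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:lac} for large $L$. Put $\delta_t\coloneqq\sigma^2(Z_t+\nu_t)-1$, so that $\dd\langle Z\rangle_t=(1+\delta_t)\,\dd t$ and $|\delta_t|\le\theta$. Introduce the probability measures
\[
w_j(\dd t)\coloneqq\tfrac12\lambda_j^2e^{-\lambda_j^2(\tau-t)/2}\mathbf 1_{t<\tau}\,\dd t .
\]
Sums over $j$ run over $u\le j<k$.

\smallskip\noindent\textbf{Step 1. (The weights)}
We have $w_j(I_j)=e^{-1/(2R)}-e^{-R/2}$ and
\[
\sum_{i\ne j}\frac{\eps_i}{\eps_j}w_j(I_i)\le\frac1{2R}+\sum_{l\ge1}R^le^{-R^{2l-1}/2}.
\]
The set $E$ lies in a self-similar Cantor set with two branches and ratio $1/4$. So its part in any interval of length $3\lambda_j^{-2}$ is covered by $CR^{1/2}$ intervals of length $\ell_{j+1}=R^{-1}\lambda_j^{-2}$, with $C$ independent of $R$. Hence $U_{j+1}$ fills a fraction at most $CR^{-1/2}$ of any interval of length $\lambda_j^{-2}$, and $w_j(U_{j+1})\le CR^{-1/2}$. We fix $R$ so large that
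\begin{equation}\label{eq:weights}
1-w_j(I_j)\le\theta,\qquad2w_j(U_{j+1})+\sum_{i\ne j}\frac{\eps_i}{\eps_j}w_j(I_i)\le\theta .
\end{equation}
Let $\cN'\coloneqq\cN\cup[\tau-\ell_k,\tau]$. We have $\sum_jw_j(\dd t)\le C\,\dd t/(\tau-t)$ and $\sum_j\lambda_j^2\ell_k\le1$. Together with \eqref{eq:ramps}, these bounds give
\begin{equation}\label{eq:Nprime}
\sum_jw_j(\cN')\le C .
\end{equation}

\smallskip\noindent\textbf{Step 2. (The good event)}
Apply It\^o's formula to $e^{-\lambda_j^2(\tau-t)/2}\cos(\lambda_j(Z_t+y))$ on $[\tau-\ell_u,\tau]$ and sum with weights $\eps_j$. This yields
\begin{equation}\label{eq:ito}
F(Z_\tau+y)=F^0+M-\sum_j\eps_j\int_{\tau-\ell_u}^\tau\delta_t\cos\bigl(\lambda_j(Z_t+y)\bigr)\,w_j(\dd t).
\end{equation}
The initial term satisfies $|F^0|\le1$. The variable $M$ is the terminal value of a continuous martingale that starts at zero and has quadratic variation at most
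\[
2\int_0^\infty\Bigl(\sum_j\eps_j\lambda_je^{-\lambda_j^2s/2}\Bigr)^2\dd s\le4\sum_{u\le i,j<k}\eps_i\eps_jR^{-|i-j|}\le5V .
\]

Next, let $G_j\coloneqq\int_{I_j}\cos(\lambda_j(2Z_t+y))\,w_j(\dd t)$. This variable is $\cF_{\tau-\ell_{j+1}}$-measurable and bounded by $1$. By It\^o's formula, $\phi(t)\coloneqq\E[\cos(\lambda_j(2Z_t+y))\mid\cF_{\tau-\ell_j}]$ satisfies $|\phi'+2\lambda_j^2\phi|\le2\lambda_j^2\theta$ on $I_j$. Hence $|\phi(t)|\le\theta+e^{-2\lambda_j^2(t-\tau+\ell_j)}$, and integration gives
\begin{equation}\label{eq:G}
\bigl|\E[G_j\mid\cF_{\tau-\ell_j}]\bigr|\le\theta+e^{-R/2}\le2\theta .
\end{equation}
Set $M'\coloneqq\sum_j\eps_j^2(G_j-\E[G_j\mid\cF_{\tau-\ell_j}])$. Its terms are martingale differences bounded by $2\eps_j^2$, and $\sum_j4\eps_j^4\le V$. The good event is
\[
\Bigl\{|M|+|M'|\le V/100,\quad\sup_{\tau-\ell_k\le t\le\tau}|Z_t-Z_\tau|\le kr_k\Bigr\}.
\]
By the exponential martingale inequality and Azuma's inequality, its complement has conditional probability at most $4e^{-cV}+2e^{-ck^2}\le6e^{-cV}$. This is at most $k^{-10}$ for large $L$. So far the properties $(\mathrm P_j)$ have not been used.

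\smallskip\noindent\textbf{Step 3. (The drift)}
Suppose that $(\mathrm P_j)$ holds for $u\le j<k$, and let $t\in I_j\setminus\cN$. Since $t\in U_j$, we have $\nu_t=y_l$ for some $j\le l\le\infty$. Thus $Z_t+\nu_t$ lies in no $O_i$ with $i<j$, and $|\delta_t|\le\eps_j$. If in addition $t\notin U_{j+1}$, then $\nu_t=y_j$, and the $r_j$-neighbourhood of $Z_t+\nu_t$ lies in $O_j$. In that case $\delta_t=-\eps_j\cos(\lambda_jZ_t)$.

In the $j$-th integral of \eqref{eq:ito}, replace $\delta_t$ by $-\eps_j\mathbf 1_{I_j}(t)\cos(\lambda_jZ_t)$. By \eqref{eq:weights} and \eqref{eq:Nprime}, the total error is at most $\theta V+C$. The last term of \eqref{eq:ito}, with its sign, becomes
\[
\sum_j\eps_j^2\int_{I_j}\cos(\lambda_jZ_t)\cos\bigl(\lambda_j(Z_t+y)\bigr)\,w_j(\dd t)=\frac12\sum_j\eps_j^2\bigl(w_j(I_j)\cos(\lambda_jy)+G_j\bigr).
\]
Using \eqref{eq:weights} and \eqref{eq:G}, we conclude that on the good event
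\begin{equation}\label{eq:final}
\bigl|F(Z_\tau+y)-\tfrac12\Gamma(y)\bigr|\le C+3\theta V+|M|+|M'|\le C+V/25 .
\end{equation}
For large $L$ this is at most $V/20$. Every $z$ in the statement satisfies $|z-Z_\tau|\le2kr_k$, which costs another $V/20$.
\end{proof}

\subsection{\texorpdfstring{The case in which condition \eqref{eq:LL} fails}{The case in which the integral condition fails}}

Here it is enough to store the oscillations side by side in short intervals. Together with Theorem~\ref{th:pos}, the next result proves the characterization stated in the Introduction.

\begin{theorem}\label{th:Lq}
Let $\omega$ be a modulus for which \eqref{eq:LL} fails, and let $m\in\N$, $q>1$, $K>0$. There exist $\sigma\in C^\omega$ satisfying Assumption~\ref{hyp}(i) and a deterministic control $\nu$ with non-decreasing components and $|\nu|_T\le K$, with the following property. For all $b,h,\xi$ as in Assumption~\ref{hyp}(ii), almost surely $\rho_T$ has no density in $L^q(\R^m)$. The control can be chosen absolutely continuous, or pure-jump with jump times accumulating only at $T$.
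\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer} it suffices to show that $\mu_T^\nu$ has no density in $L^{\bar q}$, where $\bar q\coloneqq(q+1)/2$. Choose $L'\ge L$ with $L'(1-1/\bar q)/32>40$.

For $r\in[r_k,r_{k-1}]$, the integral in \eqref{eq:LL} is at most $C+\log R\sum_{j<k}\omega(r_j)^2$. Hence $\limsup_k(\log k)^{-1}\sum_{j<k}\omega(r_j)^2>0$. We can therefore fix $\Lambda$ such that
\[
\sum_{j<k}\eps_j^2\ge(L'+1)\log k\qquad\text{for infinitely many }k.
\]
For such $k$ and $u=\lceil\log k\rceil$ we have $V\ge L'\log k$. Choose a sequence $(u_n,k_n)_{n\ge1}$ of these pairs with $u_{n+1}>k_n$, $\ell_{u_1}\le T/4$ and $\sum_n2/k_n\le K$. Let $k_0\coloneqq u_1$, $\cI\coloneqq\emptyset$ and $\beta_n\coloneqq k_n^{-2}$. For $u_n\le j<k_n$ put
\[
A_j\coloneqq(-\beta_n,\beta_n),\qquad y_{j+1}\coloneqq y_j+2\beta_n .
\]
For all other $j$ put $A_j\coloneqq\emptyset$ and $y_{j+1}\coloneqq y_j$. Then $|\nu|_T=y_\infty\le K$.

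Let $n$ be large, and note that $r_{u_n}\le k_n^{-3}$. By Lemma~\ref{lem:ball}, the event $\{|Z_{T-\ell_{u_n}}|<\beta_n/4\}$ has probability at least $ck_n^{-40}$. Since $\ell_{u_n}/\beta_n^2\to0$, given this event the path stays in $(-\beta_n/2,\beta_n/2)$ until time $T$ with probability at least $3/4$. If it does, then $(\mathrm P_j)$ holds for $u_n\le j<k_n$. Indeed, the relevant points satisfy $|z|<\beta_n$, so $z+y_l$ lies to the right of $A_i+y_i$ whenever $i<j\le l$.

Proposition~\ref{prop:key} with $y=0$ now shows that $\mu^\nu_T$ gives mass at least $ck_n^{-40}$ to the set $(-1,1)\cap\{F>V/4\}$. By Lemma~\ref{lem:lac}, this set has Lebesgue measure at most $2k_n^{-L'/32}$. A density in $L^{\bar q}$ would imply
\[
ck_n^{-40}\le Ck_n^{-L'(1-1/\bar q)/32}
\]
for all large $n$, contrary to the choice of $L'$.
\end{proof}

\begin{remark}\label{rem:fuel}
Beyond the square-Dini range, the bound on the path $f$ in \eqref{eq:goal} is essential. Suppose that the integral in \eqref{eq:LL} is unbounded, so that $\sum_j\eps_j^2=\infty$. Take $\cI=\emptyset$, and let $A_j=(-1,1)$ and $y_{j+1}=y_j+2$ for $j\ge k_0$, with $k_0$ large. The resulting path $\nu$ is unbounded on $[0,T)$. With positive probability $|Z|<1/2$ on $[T-\ell_{k_0},T]$, and then every $(\mathrm P_j)$, $j\ge k_0$, holds. The bound \eqref{eq:final}, with exceptional probability $6e^{-cV}$, did not use $V\ge L\log k$. Taking $u=k_0$ and $k\to\infty$ shows that $\mu_T^\nu$ is not absolutely continuous. In the moving frame this is a time-dependent example of the kind found in \cite{FK,Saf}.
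\end{remark}

\subsection{The case in which the filter acquires a singular part}

In Theorem~\ref{th:Lq} the concentrated masses tend to zero. To concentrate a fixed mass, we store each oscillation on a translate of the thin set that this mass already occupies.

\begin{theorem}\label{th:sing}
Let $m\in\N$ and $K>0$, and let $\omega$ be one of the moduli
\[
\text{\rm(a)}\quad\omega(r)=\Bigl(\log\frac1r\Bigr)^{-1/2},\qquad\qquad
\text{\rm(b)}\quad\omega(r)=\Bigl(\log\frac1r\Bigr)^{-1/2}\log\log\frac1r .
\]
There exist $\sigma\in C^\omega$ satisfying Assumption~\ref{hyp}(i), a deterministic control with $|\nu|_T\le K$, and a compact set $E\subset(0,T]$ with the following property. For all $b,h,\xi$ as in Assumption~\ref{hyp}(ii), almost surely, $\rho_\tau$ and $\pi_\tau$ have a non-zero singular part for every $\tau\in E$.

In case {\rm(a)}, $E=\{T\}$ and $\nu$ has non-decreasing components. In case {\rm(b)}, $E$ has Hausdorff dimension $1/2$. In both cases $\nu$ can be chosen absolutely continuous, or pure-jump.
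\end{theorem}

\begin{proof}
\textbf{Step 1. (Parameters)}
To each large $k$ we attach an index $u_k$ with $\sqrt k\le u_k<k$. We write $F_k,\Gamma_k,V_k$ for the objects associated with the pair $(u_k,k)$.

In case (a), take $u_k\coloneqq\lceil\sqrt k\rceil$, $\cI\coloneqq\emptyset$ and $\Lambda^2\coloneqq4L\log R$. Then $V_k\sim2L\log k$ and $n_k=1$.

In case (b), take $u_k\coloneqq\lceil k-k(\log k)^{-1/2}\rceil$ and $\Lambda\coloneqq1$. Then $V_k\ge(k-u_k)\eps_k^2\ge c(\log k)^{3/2}$. Choose $\cI$ so that $n-\#(\cI\cap[1,n])\sim n(\log n)^{-1/4}$. By \eqref{eq:nk},
\[
\log_2(n_{k+1}r_{u_k})\le-(1+o(1))Jk(\log k)^{-1/4}.
\]
The coin-tossing measure on $E$ gives mass at most $2^{-n+o(n)}$ to intervals of length $4^{-n}$, and $2^n$ such intervals cover $E$. So $E$ has dimension $1/2$.

In both cases $V_k\ge L\log k$ for large $k$, and $\sum_kn_{k+1}r_{u_k}<\infty$. Let $k_0$ be large, $k_1\coloneqq k_0^2$ and $\beta\coloneqq k_0^{-3}$. Delete finitely many elements of $\cI$ so that $\cI\cap[1,J(k_1+1)]=\emptyset$. This preserves the dimension of $E$ and the bounds above. It also gives $n_k=1$ for $k\le k_1+1$, and $U_{k_0}\subset[3T/4,T]$.

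\smallskip\noindent\textbf{Step 2. (Sets and shifts)}
Define
\[
\begin{aligned}
A_k&\coloneqq(-\beta,\beta),&y_{k+1}&\coloneqq y_k+2\beta,&&k_0\le k\le k_1,\\
A_k&\coloneqq(-\beta,\beta)\cap\{F_k>V_k/4\},\quad&y_{k+1}&\coloneqq y_k+d_k,\quad&&k>k_1 .
\end{aligned}
\]
We choose the numbers $d_k\in[0,r_{u_k}]$ so that
\begin{equation}\label{eq:code}
\Gamma_k(y_l-y_k)\le V_k/10\qquad\text{whenever }k_1<k<l\le k^3 .
\end{equation}
To see that this is possible, take the $d_k$ independent and uniformly distributed. Then $y_l-y_k$ is uniform modulo the period $r_{u_k}$ of $\Gamma_k$. By Lemma~\ref{lem:lac}, each inequality in \eqref{eq:code} fails with probability at most $k^{-10}$, and $\sum_{k>k_1}k^{-7}<1$. We fix one successful choice.

For large $k_0$, \eqref{eq:nu} gives
\[
|\nu|_T\le4\beta k_1+2\sum_{k>k_1}n_{k+1}r_{u_k}\le K .
\]
For large $k_0$ we also have
\begin{equation}\label{eq:tail}
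y_\infty-y_{k^3}\le\sum_{i\ge k^3}R^{-\sqrt i}\le r_k,\qquad k>k_1 .
\end{equation}
By Lemma~\ref{lem:lac}, the set $A\coloneqq\bigcap_{k\ge k_0}A_k$ has Lebesgue measure zero.

\smallskip\noindent\textbf{Step 3. (An event of positive probability)}
Fix $\xi$ and $\tau\in E$, and put $t_0\coloneqq\tau-\ell_{k_0}$. By Lemma~\ref{lem:ball}, $\Q(|Z_{t_0}|<\beta/4)>0$. If $k_0$ is large, independently of $\xi$ and $\tau$, then $r_{k_0}<\beta/2$, and given this event the following hold together with probability at least $1/2$:
\begin{itemize}
\item $|Z_t|<\beta/2$ for all $t\in[t_0,\tau]$;
\item the events of Proposition~\ref{prop:key} occur for all pairs $(u_k,k)$ with $k>k_1$ and all $y=y_l-y_k$ with $k\le l\le k^3$.
\end{itemize}
Indeed, the first fails with conditional probability at most $C\ell_{k_0}/\beta^2$. Since $u_k\ge k_0$, the second fails with conditional probability at most $\sum_{k>k_1}k^{-7}$. We work on the resulting event.

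\smallskip\noindent\textbf{Step 4. (Induction over the scales)}
We prove the following statement for every $k\ge k_0$:
\begin{equation}\tag{$\mathrm C_k$}
\begin{gathered}
\text{if }t\in[\tau-\ell_k,\tau]\text{ and }|z-Z_t|\le r_k,\text{ then }z\in A_k,\\
\text{and }z+y_l\notin A_k+y_k\text{ for all }k<l\le\infty .
\end{gathered}
\end{equation}
All these points satisfy $|z|<\beta$. For $k\le k_1$ we have $y_l-y_k\ge2\beta$, so $(\mathrm C_k)$ holds.

Let $k>k_1$ and assume $(\mathrm C_i)$ for $k_0\le i<k$. Since $\ell_i$ and $r_i$ decrease, $(\mathrm P_j)$ then holds for $k_0\le j<k$, and \eqref{eq:key} is available for the pair $(u_k,k)$. With $y=0$ it gives $F_k(z)\ge2V_k/5$, so $z\in A_k$. With $y=y_l-y_k$ and $k<l\le k^3$, it combines with \eqref{eq:code} to give
\[
F_k(z+y_l-y_k)\le3V_k/20 .
\]
For $k^3<l\le\infty$, the same expression is at most $V_k/5$, by \eqref{eq:tail} and the first assertion of Proposition~\ref{prop:key}. In either case $z+y_l-y_k\notin A_k$. This proves $(\mathrm C_k)$.

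Taking $z=Z_\tau$ shows that $Z_\tau\in A$. Thus $\mu^\nu_\tau(A)>0$ for every $\tau\in E$, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{The set of singular times}\label{sec:dim}

We finally show that the dimension in Theorem~\ref{th:sing}(b) cannot be increased. Let $P_t$ be the transition kernel of the uncontrolled equation $\dd X=\sigma(X)\,\dd W$. Under Assumption~\ref{hyp}(i), $P_t(x,\cdot)$ is absolutely continuous for $t>0$ \cite[Section 9.2]{SV}. Under the same assumption, $\|\nabla P_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$ for $0<t\le T$ and continuous compactly supported $\varphi$; see Stewart \cite{Ste} and \cite[Section 3.1]{Lun}. Equivalently,
\begin{equation}\label{eq:TV}
\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}\le Ct^{-1/2}|x-x'|,\qquad0<t\le T.
\end{equation}

\begin{theorem}\label{th:dim}
Let Assumption~\ref{hyp} hold. Almost surely, $\rho_\tau$ is absolutely continuous at every $\tau\in(0,T]$ such that
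\begin{equation}\label{eq:potential}
\int_{[0,\tau)}\frac{\dd|\nu|_s}{\sqrt{\tau-s}}<\infty .
\end{equation}
Consequently, the set of times at which $\rho_\tau$ has a non-zero singular part has Hausdorff dimension at most $1/2$, almost surely.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, we may fix a path $f$ of $\nu$ and study $\mu^f_\tau$. Let $s_0<\tau$, and let $s_0<s_1<\dots<s_n=\tau$ be equally spaced. Define $f^n\coloneqq f$ on $[0,s_0]$ and $f^n\coloneqq f_{s_i}$ on $[s_i,s_{i+1})$. After time $s_0$, the process $Z+f^n$ follows the uncontrolled dynamics under $\Q^{f^n}$, apart from jumps $f_{s_i}-f_{s_{i-1}}$ at the times $s_1,\dots,s_{n-1}$.

Let $\mu^{(i)}$ be its law at time $\tau$ when only the first $i$ of these jumps are performed. The measure $\mu^{(0)}$ is absolutely continuous and does not depend on $n$. By \eqref{eq:TV},
\[
\|\mu^{(n-1)}-\mu^{(0)}\|_{TV}\le C\sum_{i=1}^{n-1}\frac{|f_{s_i}-f_{s_{i-1}}|}{\sqrt{\tau-s_i}}\le C\int_{(s_0,\tau)}\frac{\dd|f|_s}{\sqrt{\tau-s}},
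\]
because $\tau-s\le2(\tau-s_i)$ for $s\in(s_{i-1},s_i]$ and $i<n$. By (F1), $\mu^{(n-1)}$ converges weakly to the translate of $\mu_\tau^f$ by $f_{\tau^-}$. The total variation norm is weakly lower semicontinuous, so the right-hand side also bounds the singular mass of $\mu_\tau^f$. Under \eqref{eq:potential}, it tends to zero as $s_0\uparrow\tau$.

Now let $\gamma>1/2$. If \eqref{eq:potential} fails at $\tau$, then the variation of $f$ on $[\tau-r,\tau+r]$ exceeds $r^\gamma$ for arbitrarily small $r$. By the $5r$-covering lemma, the set of such $\tau$ has $\gamma$-dimensional Hausdorff measure at most $CK$. Letting $\gamma\downarrow1/2$ gives the last assertion.
\end{proof}

\begin{remark}
A control made of finitely many jumps and a part with bounded rate satisfies \eqref{eq:potential} at every time. Such a control never creates a singular part, whatever the modulus of $\sigma$. The phenomenon of Theorem~\ref{th:sing} thus appears only when one passes from regular and finite impulse controls to general controls of finite fuel.
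\end{remark}

\appendix
\section{Technical results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
Put $\bar\alpha\coloneqq S_{k-3}\alpha$, $w\coloneqq\Delta_jv$ and $\tilde v\coloneqq\tD_jv$. By \eqref{eq:Sa}, $\bar\alpha\ge\frac12a_*I$ for large $k$. The spectrum of $\bar\alpha$ lies in $\{|\zeta|\le2^{j-2}\}$, so $\Delta_j(\bar\alpha v)=\Delta_j(\bar\alpha\tilde v)$. Also $w=\Delta_j\tilde v$. Applying $\Delta_j$ to \eqref{eq:v} gives $\partial_tw=\partial_i(\bar\alpha^{il}\partial_lw)+\Theta$, where
\[
\Theta=\partial_i\partial_l\Delta_j\bigl((\alpha-\bar\alpha)^{il}v\bigr)+\partial_i\bigl((\partial_l\bar\alpha^{il})w\bigr)+\partial_i\partial_l[\Delta_j,\bar\alpha^{il}]\tilde v+(m+1)t^m\Delta_jg .
\]
We have $\|\nabla\bar\alpha\|_\infty\le C2^j\omega_k$. By the mean value theorem, the commutator satisfies $\|[\Delta_j,\bar\alpha]\tilde v\|_q\le C2^{-j}\|\nabla\bar\alpha\|_\infty\|\tilde v\|_q$. All the differentiated terms have spectrum in a ball of radius $C2^j$. Bernstein's inequality therefore bounds the first three terms of $\Theta$ by $C4^jH_{j,k}$ in $L^q$.

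For the last term, if $t\ge2^{-j}$ then $t^m\|\Delta_jg\|_q\le2^j\|w\|_q\le C4^j\omega_k\|\tilde v\|_q$. If $t<2^{-j}$ then $t^m\|\Delta_jg\|_q\le C$, because $\|g\|_1=1$. Thus $\|\Theta\|_q\le C4^jH_{j,k}$.

We also need the known inequality $\int w^{q-2}|\nabla w|^2\ge c4^j\|w\|_q^q$ (see \cite[Chapter 2]{BCD}), whose proof is short. As the spectrum of $w$ lies in an annulus, $w=\operatorname{div}\Psi$ with $\|\Psi\|_q\le C2^{-j}\|w\|_q$. The inequality then follows from
\[
\|w\|_q^q=-(q-1)\int w^{q-2}\,\Psi\cdot\nabla w\le C\Bigl(\int w^{q-2}|\nabla w|^2\Bigr)^{1/2}\|w\|_q^{(q-2)/2}\|\Psi\|_q .
\]
Multiplying the equation for $w$ by $w^{q-1}$ now yields
\[
\frac1q\frac{\dd}{\dd t}\|w\|_q^q\le-c4^j\|w\|_q^q+C4^jH_{j,k}\|w\|_q^{q-1}.
\]
Since $w(0)=0$, the claim follows by integration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lac}]
We use the classical Riesz product argument \cite[Chapter V]{Zyg}. By convexity, $e^{s\cos x}\le\cosh s+\sinh s\cos x$. Since $R\ge3$, a non-empty product of distinct functions $\cos(\lambda_jz)$, $j\ge u$, has mean zero over a period $r_u$. So the mean of $\exp(s\sum_jc_j\cos(\lambda_jz))$ is at most $\prod_j\cosh(sc_j)\le\exp(\frac12s^2\sum_jc_j^2)$. By Chernoff's bound, the sum exceeds $x>0$ on a fraction at most $\exp(-x^2/(2\sum_jc_j^2))$ of a period. Taking $c_j=\eps_j$ and $c_j=\eps_j^2$ proves the first assertion.

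If $|z-z'|\le2kr_k$, then the Cauchy--Schwarz inequality gives
\[
|F(z)-F(z')|\le\sum_{u\le j<k}\eps_j\min\{2,4\pi kR^{j-k}\}\le C\sqrt{V\log k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
For $t'\in[T/2,t]$, put $s\coloneqq\beta^2+t-t'$, $x\coloneqq(1-z^2/s)_+$ and $\psi(t',z)\coloneqq s^{-10}x^3$. For every $\kappa\in[\frac14,1]$,
\[
\begin{aligned}
s^{11}(\partial_{t'}\psi+\kappa\,\partial_z^2\psi)&=10x^3-3x^2(1-x)+\kappa\bigl(24x(1-x)-6x^2\bigr)\\
&\ge x(10x^2-15x+6)\ge0 .
\end{aligned}
\]
Since $\frac12\sigma^2\in[\frac14,1]$, the bounded process $\psi(t',Z_{t'})$ is a submartingale. At $t'=T/2$ we have $T/4\le s\le1+T$. Therefore
\[
\beta^{-20}\,\Q(|Z_t|<\beta)\ge\E\,\psi(T/2,Z_{T/2})\ge(3/4)^3(1+T)^{-10}\,\Q\bigl(|Z_{T/2}|<\sqrt T/4\bigr).
\]
The last probability is positive by (F2).
\end{proof}

\end{document}
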